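# The probability of drawing intersections from arbitrary urns: a uniform local limit theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether several gene lists overlap more or less than expected requires the distribution of the number of categories common to independent samples from $N$ urns. This distribution is well understood when each urn holds one object per category. Here, I allow any number of objects in each category of each urn, with uniform sampling without replacement. Suppose that the standard deviation $\sigma$ of the intersection size exceeds an absolute constant. I show that the probability of a size lying $x$ standard deviations from the mean equals its Gaussian value up to a factor $\exp(O((1+|x|^3)/\sigma))$, for all $|x|\le c\sigma$. The constants do not depend on the number of urns, their contents or the sample sizes, and the order of the error is optimal. The same relative error holds for enrichment and depletion $P$-values in this range, and the total variation error is $O(1/\sigma)$.

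## 1 Introduction

Comparisons between experiments or species often come down to counting the categories, such as gene families, that appear in every one of several samples. Kalinka [1] modelled this as independent sampling from $N$ urns. With one ball per category, the intersection size is hypergeometric for two urns, and he derived its distribution for every $N$ (see also [2]). Gene families, however, vary in size within and between genomes. Kalinka found that allowing duplicates in just one of two urns already leads to a triple sum, and he left open a general description for variable numbers of balls.

Suppose, then, that there are $n$ categories and $N\ge1$ urns. Urn $k$ holds $m_{ik}\ge0$ balls of category $i$, and $M_k$ balls in all. We draw $a_k$ balls from it, uniformly without replacement and independently of the other urns. Let $X$ be the number of categories present in all $N$ samples. With $q_k(m)=\binom{M_k-m}{a_k}/\binom{M_k}{a_k}$, its mean and variance are

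$$\mu=\sum_i\prod_k\bigl(1-q_k(m_{ik})\bigr),$$

$$\sigma^2=\mu-\mu^2+\sum_{i\ne j}\prod_k\bigl(1-q_k(m_{ik})-q_k(m_{jk})+q_k(m_{ik}+m_{jk})\bigr).$$

No comparably efficient formula can be expected for the exact probabilities. Given an $n\times n$ zero–one matrix $(e_{ik})$, take $m_{ik}=2-e_{ik}$ and leave one ball in each urn. Then $\mathbb P(X=0)\prod_kM_k$ is the permanent of the matrix, which is #P-hard to compute [3]. I show that $\mu$ and $\sigma$ nevertheless determine the distribution accurately whenever $\sigma$ is large. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem.** *There are absolute constants $c,C>0$ such that the following holds for all $n$, $N$, $(m_{ik})$ and $(a_k)$ with $\sigma\ge C$. For an integer $v$, write $x=(v-\mu)/\sigma$.*

*(i) If $|x|\le c\sigma$, then*
$$\left|\log\frac{\mathbb P(X=v)}{\varphi(x)/\sigma}\right|\le C\,\frac{1+|x|^3}{\sigma}.$$

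*(ii) The same bound holds for $\bigl|\log\frac{\mathbb P(X\ge v)}{1-\Phi(x)}\bigr|$ if $0\le x\le c\sigma$, and for $\bigl|\log\frac{\mathbb P(X\le v)}{\Phi(x)}\bigr|$ if $-c\sigma\le x\le0$.*

*(iii) $\sum_{v\in\mathbb Z}|\mathbb P(X=v)-\varphi(x)/\sigma|\le C/\sigma$.*

*These statements also hold if some or all samples are drawn with replacement from arbitrary distributions on countably many categories, with $\mu$ and $\sigma^2$ the corresponding mean and variance.*

Since $X$ is an integer, it follows that $(X-\mu)/\sigma$ is asymptotically normal exactly when $\sigma\to\infty$. Gaussian $P$-values then have relative error tending to zero for $|x|=o(\sigma^{1/3})$. Neither this range nor the order of the error can be improved. Indeed, every Poisson law is a limit of intersection laws, and Stirling's formula gives it the correction $(x^3-3x)/(6\sigma)$. Part (i) has the form of the classical local estimate for independent summands [4].

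The closest earlier results cover two extremes.

- For one ball per category, Vatutin and Mikhailov [5] proved that $X$ is distributed as a sum of independent Bernoulli variables, which gives limit theorems for all $N$. This representation fails in general. Drawing six balls from one urn holding a triple and nine singletons gives the generating function $z^4(2+9z+11z^2)/22$, which has non-real zeros.
- For one sample drawn with replacement, Hwang and Janson [6] proved a local limit theorem with absolute error $O(\sigma^{-2})$, and Barbour [7] obtained total variation bounds. Part (i) contains the former result and strengthens it to a relative error bound.

For several samples, Mirakhmedov [8] gives expansions for a much wider class of statistics. His constants depend on the number of samples, and his general local bound involves Lyapunov ratios and a Fourier integral that must be estimated in each model.

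In what follows, I first collect estimates for a single urn. I then express the point probabilities for $N$ urns through an explicit variable $T$, using a form of Stein's method related to that of Röllin [9], and show that $T$ stays close to $\sigma^2$. Uniformity in $N$ comes from a bound on categories that miss the intersection in just one urn. Finally, $T$ must be controlled on the event $X=v$. Barbour, Röllin and Ross [10] identified this difficulty, and observed that using Gaussian tails alone costs a factor $\sqrt{\log\sigma}$. I avoid that loss by counting exchanges of balls between adjacent intersection sizes.

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|_\kappa$ is the $L^\kappa$ norm.

## 2 Drawing from a single urn

Consider an urn of $M$ balls, from which $a\ge16$ are drawn and $d=M-a\ge1$ are left. Put $r=d/M$ and $\nu=ar$.

### 2.1 One category

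Let $Y$ be the number of balls drawn from a category of size $m$, and write
$$I=\mathbf 1_{Y\ge1},\qquad \lambda=\frac{am}{M},\qquad q=1-p=\mathbb P(Y=0),\qquad t=\mathbb P(Y=1)=\lambda\theta .$$
Categories with $m=0$ contribute nothing to the sums in this section, so take $m\ge1$. Since $q=q(m)=\prod_{s=0}^{m-1}(d-s)_+/(M-s)$, the function $q$ is non-increasing, and
$$q(m+m')\le q(m)q(m'),\qquad q\le r^m\le\min(e^{-\lambda},re^{1-\lambda}).\tag{1}$$
Also $t\le p\le\lambda$, and
$$\lambda q=t\,\frac{d-m+1}{M},\qquad \lambda^2e^{\lambda/2}q\le2r\lambda.\tag{2}$$

Conditioning on one ball being drawn gives $\mathbb E[Yf(Y)]=\lambda\,\mathbb Ef(1+Y')$. Here $Y'$ is hypergeometric with mean $\lambda'=(a-1)(m-1)/(M-1)\le\lambda$. In particular,
$$1-\lambda'\le\theta=\mathbb P(Y'=0)\le e^{-\lambda'}.\tag{3}$$
I also use Hoeffding's comparison with the binomial [11, Theorem 4]: a hypergeometric variable $Y$ of mean $\lambda$ satisfies
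$$\log\mathbb Ee^{sY}\le\lambda(e^s-1)\qquad(s\in\mathbb R).\tag{4}$$

For $1\le m\le d$ and $1\le y\le\min(m,a)$, define
$$\Gamma(y)=\frac{Mq\,\mathbb P(Y\ge y)}{(d-m+y)\,\mathbb P(Y=y)},$$
and put $\Gamma(y)=0$ in all other cases. Suppose $1\le m\le d$. The ratios
$$\frac{\mathbb P(Y=y+1)}{\mathbb P(Y=y)}=\frac{(m-y)(a-y)}{(y+1)(d-m+y+1)}$$
decrease in $y$, so $\Gamma$ is non-increasing on $y\ge1$. By (2),
$$\Gamma(y)\le\Gamma(1)=\frac p\lambda\le1,\qquad \mathbb E\Gamma(Y)\le\frac{Mq\lambda}{d-m+1}=t.\tag{5}$$

Call a category *light* if $2m\le d+1$, and *heavy* otherwise. For a light category, (2) and (5) give
$$rt\le2\lambda q,\qquad r\,\mathbb E\Gamma(Y)^2\le2pq.\tag{6}$$
For the heavy categories, every sample satisfies
$$\sum_{i\text{ heavy}}\mathbf 1_{Y_i=1}\le2,\qquad\sum_{i\text{ heavy}}\Gamma_i(Y_i)\le4.\tag{7}$$
The first bound holds because a heavy category with $Y=1$ leaves at least $d/2$ balls in the urn. For the second, there are at most $2/r$ heavy categories. When $2\le m\le d$, the union bound $\mathbb P(Y\ge2)\le\binom m2\frac{a(a-1)}{M(M-1)}$ gives $\Gamma(2)\le(d-m+1)/(M-1)\le r$.

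### 2.2 Weighted numbers of distinct categories

If $K\ge1$, $y_s,z_s\in[0,1]$ and $z_s\le Ky_s$, then
$$1-\prod_s(1-z_s)\le K\Bigl(1-\prod_s(1-y_s)\Bigr).\tag{8}$$
To see this, increase $z_s$ to $\min(1,Ky_s)\ge y_s$, and write the left side as $\sum_sz_s\prod_{s'<s}(1-z_{s'})$.

**Lemma 1.** *Given weights $w_i\in[0,1]$, put $Q=\sum_iw_i^2p_iq_i$ and $\beta=1-\sum_iw_it_i/a$. Then*

*(a) $r\bigl(\sum_{i\text{ light}}w_it_i\bigr)^2\le2aQ$;*

*(b) $\beta Q\le204\operatorname{Var}\bigl(\sum_iw_iI_i\bigr)+34\sum_iw_i^2(1-w_i)p_iq_i$.*

*Proof.* Put $\rho=d/(M-1)\ge r$. I begin with two estimates for categories with $1\le m\le d$. For all other categories, $I$ is constant. The first estimate is
$$\rho\lambda\theta^2\Bigl(1-\frac mM\Bigr)\le pq\Bigl(1-\frac{1-\theta}6\Bigr).\tag{9}$$
Let $z=\mathbb P(Y=2)/t=(a-1)(m-1)/(2(d-m+2))$. By (2), the left side of (9) equals
$$tq\left(1+\frac{(a-1)(m-1)}{(M-1)(d-m+1)}\right)\le tq\Bigl(1+\frac z2\Bigr)\le pq\,\frac{1+z/2}{1+z}.$$
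By (3), $1-\theta\le\min(1,2z)$, and (9) follows.

The second estimate is that, for $i\ne j$,
$$0\le-\operatorname{Cov}(I_i,I_j)\le\rho\,t_it_j/a.\tag{10}$$
Drawing the balls one at a time shows that
$$\frac{q(m_i+m_j)}{q_iq_j}=\prod_{s=d+1}^M\left(1-\frac{m_im_j}{(s-m_i)(s-m_j)}\right)_+.$$
Apply (8) with $y_s=(s-1)^{-2}$ and $K=m_im_jd^2/((d-m_i+1)(d-m_j+1))$. Since $1-\prod_s(1-y_s)=a/(d(M-1))$, equation (2) gives (10).

By (9), $\rho\lambda\theta^2\le2pq$ whenever $1\le m\le\min(d,M/2)$. This covers the light categories. As $\sum_i\lambda_i=a$, the Cauchy–Schwarz inequality proves (a).

For (b), put $y_i=w_i\theta_i$ if $1\le m_i\le d$, and $y_i=0$ otherwise. Let $\langle\cdot\rangle$ denote the average with weights $\lambda_i/a$, and let $\bar y$ and $s^2$ be the corresponding mean and variance of $y$. Then $\beta\le1-\bar y$. From (10) and (9),
$$\begin{aligned}
\operatorname{Var}\Bigl(\sum_iw_iI_i\Bigr)&\ge Q-\rho a\bar y^2+\rho\sum_i\lambda_iy_i^2\frac{m_i}M\\
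&\ge\frac16\sum_iw_i^2p_iq_i(1-\theta_i)+\rho as^2.
\end{aligned}\tag{11}$$

Let $Q'=\sum_iw_i^2p_iq_i(1-y_i)$. Categories with $y_i\le1/2$ contribute at most $2Q'$ to $(1-\bar y)Q$. Since $pq\le\rho\lambda$, the others contribute at most $\rho a(1-\bar y)\langle\psi(y)\rangle$, where $\psi(y)=\min(1,(4y-1)_+)$. Now
$$\begin{aligned}(1-\bar y)\langle\psi(y)\rangle&=\langle(1-y)\psi(y)\rangle+\langle(y-\bar y)(\psi(y)-\psi(\bar y))\rangle\\&\le\langle(1-y)\mathbf 1_{y>1/4}\rangle+4s^2.\end{aligned}$$
If $y_i>1/4$, then $m_i\le M/2$ by (3), and so $\rho\lambda_i\le16\rho\lambda_iy_i^2\le32w_i^2p_iq_i$. Hence $\beta Q\le34Q'+4\rho as^2$. Finally, use (11) and $1-w\theta\le(1-w)+(1-\theta)$. ∎

## 3 Drawing from $N$ urns

From now on $\sigma\ge4$. The indicators of the categories in the intersection are negatively correlated by (10). Therefore
$$16\le\sigma^2\le\mu\le\min_ka_k.$$
I attach a subscript $k$ to the notation of Section 2. An urn with $d_k=0$ is deterministic. Such urns remain in the products below, but are omitted from sums over urns unless all urns are specified.

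### 3.1 Near misses

Define
$$\pi_i=\prod_kp_{ik},\qquad w_{ik}=\prod_{l\ne k}p_{il},\qquad u_{ik}=\prod_{l>k}p_{il},\qquad J_{ik}=\prod_{l\ne k}I_{il},$$
$$E_{ik}=J_{ik}\mathbf 1_{Y_{ik}=0},\qquad S_{ik}=J_{ik}\mathbf 1_{Y_{ik}=1}.$$
Thus $E_{ik}$ indicates a *near miss*: category $i$ is absent from sample $k$ and from no other. Each category has at most one near miss. The indicator $S_{ik}$ says that $i$ is in the intersection and has just one ball in sample $k$. Put
$$A_k=\sum_ip_{ik}u_{ik}E_{ik},\qquad B_k=\sum_i\lambda_{ik}E_{ik},\qquad S_k=\sum_iS_{ik},\qquad\Lambda=\sum_k\frac{B_k}{a_k},$$
$$\alpha_k=\mathbb EA_k=\sum_i\pi_iq_{ik}u_{ik},\qquad b_k=\mathbb EB_k,\qquad\beta_k=1-\mathbb ES_k/a_k.$$
Counting the balls left in urn $k$ gives
$$0\le A_k\le B_k\le\nu_k,\qquad\sum_iS_{ik}(m_{ik}-1)\le d_k.\tag{12}$$

The next bound allows errors to be added over any number of urns.

**Lemma 2.** $\sum_kb_k/a_k\le e$.

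*Proof.* Let $z_i$ be the sum of $q_{ik}$ over all urns, and let $\mathcal I_z=\{i:z_i\le z\}$. Since $q_k(m)$ is non-increasing, Chebyshev's sum inequality gives, for non-empty $\mathcal I_z$,
$$\sum_k\sum_{i\in\mathcal I_z}\frac{m_{ik}}{M_k}q_{ik}\le\sum_k\frac1{|\mathcal I_z|}\sum_{i\in\mathcal I_z}q_{ik}\le z.$$
Also $w_{ik}\le e^{1-z_i}=e\int_{z_i}^\infty e^{-z}dz$. Thus
$$\sum_k\frac{b_k}{a_k}=\sum_{i,k}\frac{m_{ik}}{M_k}q_{ik}w_{ik}\le e\int_0^\infty ze^{-z}dz=e.\qquad∎$$

### 3.2 The variance

Call urn $k$ *tight* if $\beta_k<1/2$, and *regular* otherwise. In a tight urn, most drawn balls are on average indispensable to the intersection, and $\sigma^2$ can be far smaller than the sum of the variances of the indicators. Hwang and Janson [6] make a related distinction for one sample.

**Lemma 3.** *We have $\sum_k\beta_k\alpha_k\le204\sigma^2$, and*
$$\sum_{k\text{ regular}}\alpha_k\lesssim\sigma^2,\qquad\sum_{k\text{ tight}}\beta_k\nu_k\lesssim\sigma^2,\qquad\sum_{k\text{ tight}}r_k\lesssim1.\tag{13}$$

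*Proof.* Let $K_i$ be the number of samples missing category $i$. Put $\Delta=\sum_i\pi_i\mathbb P(K_i\ge2)$ and $Q_k=\sum_iw_{ik}^2p_{ik}q_{ik}\le\alpha_k$. Splitting according to the number of samples missing $i$, or according to the last such sample, gives
$$\sum_i\pi_i(1-\pi_i)=\Delta+\sum_kQ_k=\sum_k\alpha_k.$$
For $i\ne j$, negative correlation within each urn gives
$$\prod_k\mathbb E(I_{ik}I_{jk})-\pi_i\pi_j\ge\sum_kw_{ik}w_{jk}\operatorname{Cov}(I_{ik},I_{jk}).$$
Consequently,
$$\sigma^2\ge\Delta+\sum_k\operatorname{Var}\Bigl(\sum_iw_{ik}I_{ik}\Bigr).$$
If $\pi_i>0$, then $\sum_kq_{ik}w_{ik}(1-w_{ik})\le\sum_{k\ne l}q_{ik}w_{ik}q_{il}\le2\mathbb P(K_i=2)$. Lemma 1(b) therefore yields
$$\sum_k\beta_k\alpha_k\le\Delta+\sum_k\beta_kQ_k\le69\Delta+204\sum_k\operatorname{Var}\Bigl(\sum_iw_{ik}I_{ik}\Bigr)\le204\sigma^2.$$

In a tight urn, (7) gives $\sum_{i\text{ light}}w_{ik}t_{ik}\ge a_k/2-2\ge a_k/4$. Hence $\nu_k\le32\alpha_k\le32b_k$ by Lemma 1(a). Together with Lemma 2, this proves (13). ∎

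### 3.3 Exchanging balls

A *swap* exchanges a drawn ball with an undrawn ball of the same urn. Let $L_k$ be the generator that performs each swap in urn $k$ at rate $1/M_k$. It is reversible for our uniform distribution. Under $L_k$, the count $Y=Y_{ik}$ is a birth and death chain with downward rate $y(d-m+y)/M$.

Define $h=h_{ik}$ by $h(0)=0$ and $h(y)-h(y-1)=\Gamma(y)/y$. For $1\le m\le d$,
$$\mathbb P(Y=y)\,\frac{y(d-m+y)}M\,\bigl(h(y)-h(y-1)\bigr)=q\,\mathbb P(Y\ge y)\qquad(y\ge1).$$
Taking differences and using detailed balance gives $-L_kh(Y)=I-p$. For other $m$, both sides of this last equation vanish. With $W_{ik}=u_{ik}\prod_{l<k}I_{il}$, telescoping now gives
$$X-\mu=\sum_{i,k}W_{ik}(I_{ik}-p_{ik})=-\sum_kL_k\sum_iW_{ik}h_{ik}(Y_{ik}).$$

A swap changes $X$ by at most one. A swap in urn $k$ increases $X$ exactly when it brings in a category $j$ with $E_{jk}=1$ and removes a ball of a category $i$ with $S_{ik}=0$. Call this an *up-swap*. It changes the inner sum above by
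$$u_{jk}\Gamma_{jk}(1)-W_{ik}\Gamma_{ik}(Y_{ik})/Y_{ik}.$$
Define
$$G_{ik}=(1-S_{ik})W_{ik}\Gamma_{ik}(Y_{ik}),\qquad H_{ik}=S_{ik}W_{ik}\Gamma_{ik}(Y_{ik})=S_{ik}u_{ik}\Gamma_{ik}(1),$$
and let $G_k$ and $H_k$ be their sums over $i$. Adding the changes over all up-swaps, weighted by their rates, gives
$$T=U-V,\qquad\text{where}\quad U=\sum_kA_k\Bigl(1-\frac{S_k}{a_k}\Bigr),\quad V=\sum_k\frac{B_kG_k}{a_k}.$$
By reversibility, only swaps between the sizes $v$ and $v+1$ contribute to $\mathbb E[(X-\mu)\mathbf 1_{X>v}]$. Thus
$$g(v):=\mathbb E[(X-\mu)\mathbf 1_{X>v}]=\mathbb E[T\mathbf 1_{X=v}].\tag{14}$$
Summing over $v$ gives $\mathbb ET=\sigma^2$. For two urns of singletons, $T$ reduces to $(a_1-X)(a_2-X)/n$.

Give an up-swap that brings in category $j$ in urn $k$ the *weight* $u_{jk}\Gamma_{jk}(1)/M_k$. The total weight of the up-swaps leaving a configuration is $U$. To undo an up-swap, we choose $j$ with $S_{jk}=1$ and an undrawn ball of a category $i\ne j$ with $E_{ik}=0$. The total weight entering a configuration is therefore $D=\sum_kD_k$, where
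$$D_k=\sum_jH_{jk}\frac{d_k-m_{jk}+1}{M_k}-\frac{B_kH_k}{a_k}.\tag{15}$$

## 4 Fluctuations across urns

Call a variable $Z$ *concentrated* if
$$\|Z-\mathbb EZ\|_\kappa\lesssim\sigma\sqrt\kappa\qquad\text{for }1\le\kappa\le\sigma^2/8.$$
It suffices to prove this with any constant in place of $\mathbb EZ$. Note that $\kappa\le\sigma\sqrt\kappa$ in this range. The aim of this section is to show that $U$, $V$ and $D$ are concentrated.

### 4.1 Sums over categories

Say that $Z$ has *proxy* $\tau^2$ if $\log\mathbb Ee^{s(Z-\mathbb EZ)}\le\tau^2s^2$ for $|s|\le1/4$. Using $z_+^\kappa\le(\kappa/s)^\kappa e^{sz}$ with $s=\min(1/4,\sqrt\kappa/\tau)$, we then have $\|Z-\mathbb EZ\|_\kappa\lesssim\tau\sqrt\kappa+\kappa$. In particular, a variable with proxy $O(\sigma^2)$ is concentrated.

Part (a) of the next lemma is a Brascamp–Lieb inequality. The inequality and its semigroup proof come from Carlen, Lieb and Loss [12] and Barthe, Cordero-Erausquin, Ledoux and Maurey [13].

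**Lemma 4.** *Let $F=\sum_iF_i$, where $F_i$ is a function of $(Y_{i1},\dots,Y_{iN})$.*

*(a) $\mathbb Ee^F\le\prod_i(\mathbb Ee^{2F_i})^{1/2}$.*

*(b) $F$ has proxy $\sum_i\mathbb E[F_i^2e^{|F_i|/2}]$.*

*(c) If $|F_i|\le1$ and $\tau^2=\sum_i\mathbb EF_i^2$, then $\|(|F-\mathbb EF|-2\kappa)_+\|_\kappa\lesssim\tau\sqrt\kappa$ for all $\kappa\ge1$.*

*Proof.* Let $L=\sum_kL_k$, $f_i=e^{sL}e^{2F_i}$ and $f=\prod_i\sqrt{f_i}$. Each $f_i$ still depends only on the counts of category $i$, and a swap affects at most two categories. Apply $\sqrt{yz}-1\le\frac12(y-1)+\frac12(z-1)$ to the factors by which the two affected $f_i$ change. This gives
$$Lf\le f\sum_i\frac{Lf_i}{2f_i}=\partial_sf.$$
Hence $\mathbb Ef$ is non-decreasing in $s$. Comparing $s=0$ with $s\to\infty$ proves (a).

It follows that
$$\log\mathbb Ee^{s(F-\mathbb EF)}\le\frac12\sum_i\mathbb E(e^{2sF_i}-1-2sF_i)\le s^2\sum_i\mathbb E[F_i^2e^{2|sF_i|}],$$
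which proves (b).

For (c), assume $\tau>0$ and put $\varepsilon=\tau/\sqrt\kappa$. For every $s>0$, the norm in question is at most $(2\kappa/s)\exp(-2s+s^2e^{2s}\varepsilon^2)$. Take $s=1/\varepsilon$ if $\varepsilon\ge1$, and $s=1+\frac12\log(1/\varepsilon)$ otherwise. Either choice gives $O(\kappa\varepsilon)$. ∎

For the rest of this section, $1\le\kappa\le\sigma^2/8$.

**Lemma 5.** $\|\Lambda\|_\kappa\lesssim1$.

*Proof.* Since a category has at most one near miss, Lemma 4(a) gives
$$\log\mathbb Ee^{\kappa\Lambda}\le\frac12\sum_{j,k}w_{jk}q_{jk}\bigl(e^{2\kappa\lambda_{jk}/a_k}-1\bigr).$$
In terms with $m_{jk}<4M_k/\mu$, the exponent is at most one. These terms total $O(\kappa)$ by Lemma 2.

Now suppose $m_{jk}\ge4M_k/\mu$. At most $\mu/2$ categories have $m_{ik}>2M_k/\mu$, so the remaining categories have $\sum_i\pi_i\ge\mu/2$. For each of these remaining $i$, (1) gives $q_{jk}\le q_{ik}e^{-\lambda_{jk}/2}$. Multiply by $\pi_i$ and add, using $\sum_i\pi_iq_{ik}\le b_k$, to obtain
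$$q_{jk}\le(2b_k/\mu)\,e^{-\lambda_{jk}/2}.$$
As $2\kappa/a_k\le1/4$, the term for $(j,k)$ is
$$\lesssim\frac{\kappa b_k}{\mu a_k}\lambda_{jk}e^{-\lambda_{jk}/4}\lesssim\frac{\kappa b_k}{\mu a_k}.$$
Each urn has at most $\mu/4$ such categories $j$, so these terms also total $O(\kappa)$. Finally, $\Lambda^\kappa\le e^{\kappa\Lambda}$. ∎

### 4.2 Products of sums

A superscript $\circ$ will restrict a sum to the categories that are light in the relevant urn.

**Lemma 6.** *Both $V$ and $\sum_{k\text{ regular}}B_kH_k/a_k$ are concentrated.*

*Proof.* Write either sum as $\sum_kB_kR_k/a_k$, with $R=G$ or $R=H$ and $k$ in the appropriate range. Put $\delta_k=\mathbb ER_k^\circ/a_k\le1$ and $\tau_k^2=\sum_{i\text{ light}}\mathbb ER_{ik}^2$.

We have $0\le R_{ik}\le W_{ik}\Gamma_{ik}(Y_{ik})$, where the two factors are independent, $\mathbb EW_{ik}=w_{ik}$ and $\mathbb EW_{ik}^2=u_{ik}w_{ik}$. By (5), (6) and Lemma 1(a), both $\nu_k\delta_k^2$ and $r_k\tau_k^2$ are at most $2\alpha_k$. For a tight urn, $R_{ik}=G_{ik}\le\min(1,Y_{ik}-S_{ik})$, so both are also at most $\beta_k\nu_k$. Thus (13) gives
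$$\sum_k\nu_k\delta_k^2+\sum_kr_k\tau_k^2\lesssim\sigma^2.$$

By Lemma 4(b) and (2), $\sum_k\delta_kB_k$ has proxy $2\sum_k\nu_k\delta_k^2$, and so is concentrated. Let $Z_k=(|R_k^\circ-\mathbb ER_k^\circ|-4\kappa)_+$. By (7), (12) and Cauchy–Schwarz,
$$\Bigl|\sum_k\frac{B_kR_k}{a_k}-\sum_k\delta_kB_k\Bigr|\le(4+4\kappa)\Lambda+\Lambda^{1/2}\Bigl(\sum_kr_kZ_k^2\Bigr)^{1/2}.$$
Lemma 4(c) gives $\|Z_k^2\|_\kappa\lesssim\kappa\tau_k^2$, and hence $\|\sum_kr_kZ_k^2\|_\kappa\lesssim\kappa\sigma^2$. By Lemma 5 and Hölder's inequality, the right side has norm $O(\sigma\sqrt\kappa)$. ∎

### 4.3 Tight urns

**Lemma 7.** *(a) $\sum_{k\text{ tight}}r_k\bigl(\|S_k-\mathbb ES_k\|_\kappa+\|H_k-\mathbb EH_k\|_\kappa\bigr)\lesssim\sigma\sqrt\kappa$.*

*(b) For any constants $\gamma_k\in[0,1]$, the sum $\sum_{k\text{ tight}}\gamma_k(\nu_k-B_k)$ is concentrated.*

*Proof.* All urns in this proof are tight. Call category $i$ *sparse* in urn $k$ if $\lambda_{ik}\le2$, and *crowded* otherwise. The non-negative variables $Y_{ik}-S_{ik}$ add to $a_k-S_k$, so their means add to $\beta_ka_k$. In particular,
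$$\sum_{i\text{ crowded}}\lambda_{ik}\le2\beta_ka_k.\tag{16}$$

(a) Fix $k$. The crowded parts of $\sum_iY_{ik}$ and of $S_k$ have proxy $O(\beta_ka_k)$, by (4) and Lemma 4(b) respectively.

For a sparse category, put $F=Y-S$. By (3), $\mathbb EF\ge\lambda(1-\theta)\ge\lambda\lambda'/3$. Conditioning on a drawn ball and using (4),
$$\mathbb E[F^2e^{F/2}]\lesssim\mathbb EF+\lambda\,\mathbb E(e^{Y'}-1)\lesssim\mathbb EF+\lambda\lambda'\lesssim\mathbb EF.$$
So the sparse part of $a_k-S_k$ also has proxy $O(\beta_ka_k)$.

Next, $S_k-H_k$ has summands in $[0,1]$. For $1\le m\le d$, we have $u\Gamma(1)\ge w\theta$, and so $\mathbb E(S-H)\le\lambda(1-w\theta)=\mathbb E(Y-S)$. Categories with $m>d$ contribute at most 2, by (7). Thus $S_k-H_k$ has proxy $O(\beta_ka_k+1)$.

Both norms in (a) are therefore $O(\sqrt{\kappa\beta_ka_k}+\kappa)$. Since $r_k\sqrt{\beta_ka_k}=\sqrt{r_k}\sqrt{\beta_k\nu_k}$, (a) follows from (13) and Cauchy–Schwarz.

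(b) Put $\xi_{ik}=(a_k/M_k)(m_{ik}-Y_{ik})$. This lies in $[0,\lambda_{ik}]$ and has mean $r_k\lambda_{ik}$, and
$$\nu_k-B_k=\sum_i\xi_{ik}(1-E_{ik}).$$
By (2) and (12), $b_k\ge r_k\mathbb ES_k-r_k$. Hence
$$\sum_k\mathbb E(\nu_k-B_k)\le\sum_k(\beta_k\nu_k+r_k)\lesssim\sigma^2.\tag{17}$$

For crowded pairs $(i,k)$, write $\xi_{ik}(1-E_{ik})=\xi_{ik}-\lambda_{ik}E_{ik}$. The sum of $\gamma_k\xi_{ik}$ over these pairs is a combination of independent hypergeometric variables, one per urn, with coefficients in $[0,1]$. By (4) and (16), it has proxy $O(\sum_k\beta_k\nu_k)$. So does the sum of $\gamma_k\lambda_{ik}E_{ik}$, by Lemma 4(b), (2) and (16).

It remains to treat sparse pairs. Fix $i$, and put
$$F_i=\sum_k\gamma_k\xi_{ik}(1-E_{ik}),\qquad Z=\sum_k\xi_{ik},$$
both sums being over the tight urns in which $i$ is sparse. The terms of $Z$ are independent, lie in $[0,2]$, and have total mean $O(1)$ by (13). Thus $\mathbb Ee^Z\lesssim1$.

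Reweight the probability measure by $e^Z/\mathbb Ee^Z$. The urns stay independent, and within each urn probabilities grow by at most a factor $e^2$. By (8), the same is true of $\mathbb P(J_{ik}=0)$. Since $1-E_{ik}=I_{ik}+(1-I_{ik})(1-J_{ik})$, the mean of $F_i$ grows by at most $e^4$. As $F_i\le Z$,
$$\mathbb E[F_i^2e^{F_i/2}]\le\mathbb E[F_ie^Z]\lesssim\mathbb EF_i.$$
Lemma 4(b) and (17) finish the proof. ∎

### 4.4 Combining the estimates

**Lemma 8.** *The variables $U$, $V$, $T$ and $D$ are concentrated. Moreover, $\sigma^2\le\mathbb EU=\mathbb ED\lesssim\sigma^2$ and $\mathbb EV\lesssim\sigma^2$.*

*Proof.* Write
$$U=U_0-\sum_k\frac{A_k}{a_k}(S_k-\mathbb ES_k),\qquad U_0=\sum_k\beta_kA_k.$$
Each category contributes a number in $[0,1]$ to $U_0$, and $\mathbb EU_0\lesssim\sigma^2$ by Lemma 3. So $U_0$ is concentrated, and $\|U_0\|_\kappa\lesssim\sigma^2$.

In the remaining sum, the tight urns contribute $O(\sigma\sqrt\kappa)$ in norm, by (12) and Lemma 7(a). For a regular urn, put $Z_k=(|S_k^\circ-\mathbb ES_k^\circ|-4\kappa)_+$. By (7), (12) and Cauchy–Schwarz, the regular urns contribute at most
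$$(2+4\kappa)\Lambda+(2U_0)^{1/2}\Bigl(\sum_{k\text{ regular}}\frac{r_kZ_k^2}{a_k}\Bigr)^{1/2}$$
in absolute value. Lemma 4(c) and (6) give $r_k\|Z_k^2\|_\kappa\lesssim\kappa b_k$. By Lemmas 2 and 5, the last display has norm $O(\sigma\sqrt\kappa)$. Hence $U$ is concentrated and $\mathbb EU\lesssim\sigma^2$. The claims about $V$ and $T$, and the bound $\mathbb EU\ge\sigma^2$, follow from Lemma 6, $V\ge0$ and $\mathbb ET=\sigma^2$.

Every up-swap leaves one configuration and enters another, so $\mathbb ED=\mathbb EU$. For a tight urn, (15) and (12) give
$$D_k=\frac{\mathbb EH_k}{a_k}(\nu_k-B_k)+O\bigl(r_k|H_k-\mathbb EH_k|+r_k\bigr).$$
The sum over tight urns is therefore concentrated, by Lemma 7 and (13).

For regular urns, Lemma 6 handles the last term of (15). What remains is $\sum_jF_j$, where
$$F_j=\sum_{k\text{ regular}}H_{jk}(d_k-m_{jk}+1)/M_k.$$
This vanishes unless $j$ is in the intersection. Given that it is, the terms are independent and lie in $[0,1]$. By (2) and (5), their conditional means are $u_{jk}q_{jk}$, which add to at most one. Hence $\mathbb E[F_j^2e^{F_j/2}]\le\mathbb E[F_je^{F_j}]\lesssim\mathbb EF_j$. Since $\sum_j\mathbb EF_j=\sum_{k\text{ regular}}\alpha_k\lesssim\sigma^2$, Lemma 4(b) applies. ∎

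## 5 Intersections of a prescribed size

I now show that conditioning on $X=v$ does not move $T$ far from its mean.

**Lemma 9.** *For every integer $v$ and $1\le\kappa\le\sigma^2/16$,*
$$|g(v)-\sigma^2\mathbb P(X=v)|\lesssim\kappa\,\min\bigl(\mathbb P(X\ge v),\mathbb P(X\le v)\bigr)^{1-1/\kappa}.$$

*Proof.* Consider an up-swap in urn $l$ that removes a ball of category $i$ and brings in category $j$. Primes will denote values after the swap.

The swap creates no near miss. Category $j$ enters the intersection, and if $i$ disappears from sample $l$, then it was already absent from another sample. Only the near misses of $j$, and of $i$ when $Y_{il}=1$, can be destroyed. Each $S_k$ and each $G_k$ changes by at most 2. Put $V_i=\sum_k\lambda_{ik}E_{ik}G_k/a_k$, so that $\sum_iV_i=V$. We obtain
$$|T'-T|\le2+4\Lambda+V_j+\mathbf 1_{Y_{il}=1}V_i.$$

Let $\Xi$ be the weighted sum of $|T'-T|$ over all up-swaps leaving the configuration. Those bringing in a given $j$ have total weight at most 1. Those removing the only drawn ball of a given $i$ from some sample have total weight at most $\sum_lA_l/a_l\le\Lambda$. Therefore
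$$\Xi\le(2+4\Lambda)U+(1+\Lambda)V,$$
and $\|\Xi\|_\kappa\lesssim\sigma^2$ by Lemmas 5 and 8.

Put $F=|T-\sigma^2|$. Counting each up-swap at its two ends gives
$$\mathbb E[FD\mathbf 1_{X>v}]\ge\mathbb E[(FU-\Xi)\mathbf 1_{X\ge v}],\qquad\mathbb E[FD\mathbf 1_{X\le v}]\le\mathbb E[(FU+\Xi)\mathbf 1_{X<v}].$$
Thus, if $\mathcal A$ is either $\{X\ge v\}$ or $\{X\le v\}$,
$$\mathbb E[FU\mathbf 1_{X=v}]\le\mathbb E[(F|U-D|+\Xi)\mathbf 1_{\mathcal A}].$$
Since $\sigma^2\le U+|U-\mathbb EU|$, it follows that
$$\sigma^2\,\mathbb E[F\mathbf 1_{X=v}]\le\mathbb E[\Psi\mathbf 1_{\mathcal A}],\qquad\Psi=F|U-D|+F|U-\mathbb EU|+\Xi.$$
Lemma 8 gives $\|\Psi\|_\kappa\lesssim\kappa\sigma^2$. Hölder's inequality and (14) complete the proof. ∎

## 6 Approximation for large variance

I can now prove the Theorem. Below, $c$ is first chosen small, and then $\sigma$ is assumed larger than an absolute constant. Write $P(v)=\mathbb P(X=v)$ and $x=(v-\mu)/\sigma$.

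### 6.1 Point probabilities

The function $g$ has its maximum $g_0$ at $\lfloor\mu\rfloor$. Chebyshev's inequality gives $\max_vP(v)\ge3/(20\sigma)$. Lemma 9 with $\kappa=1$ then shows that $g_0\ge\sigma/10$.

To treat both tails together, define
$$\hat g(v)=\begin{cases}\mathbb E[(X-\mu)\mathbf 1_{X\ge v}]=g(v-1),&v>\mu,\\ \mathbb E[(\mu-X)\mathbf 1_{X\le v}]=g(v),&v\le\mu.\end{cases}$$
Put $v'=v+1$ in the first case and $v'=v-1$ in the second. Then $\hat g=g_0$ at both $\lfloor\mu\rfloor$ and $\lfloor\mu\rfloor+1$, and
$$\hat g(v')=\hat g(v)-\sigma|x|P(v),\qquad|\hat g(v)-g(v)|\le\sigma|x|P(v).\tag{18}$$

Suppose that $|x|\le c\sigma$ and
$$\hat g(v)\ge g_0e^{-1-x^2}.\tag{19}$$
The minimum in Lemma 9 is at most $\min(1,\hat g(v)/(\sigma|x|))$. By (19), this is $O(\eta)$, where $\eta=\hat g(v)/(\sigma(1+|x|))$. Also $\eta\ge e^{-O(1+x^2)}$. Taking $\kappa=1+x^2$, Lemma 9 gives
$$|g(v)-\sigma^2P(v)|\lesssim(1+|x|)\,\hat g(v)/\sigma.$$
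Together with (18), this yields
$$P(v)=\frac{\hat g(v)}{\sigma^2}\left(1+O\Bigl(\frac{1+|x|}\sigma\Bigr)\right),\qquad\log\frac{\hat g(v')}{\hat g(v)}=-\frac{|x|}\sigma+O\Bigl(\frac{1+x^2}{\sigma^2}\Bigr).$$
The implied constants do not depend on $c$, once $c$ is small. Adding the second estimate outwards from the mean gives
$$\log\frac{\hat g(v)}{g_0}=-\frac{x^2}2+O\Bigl(\frac{1+|x|^3}\sigma\Bigr),\tag{20}$$
provided (19) held at all previous steps. For $|x|\le c\sigma$, the error in (20) is at most $1+x^2/4$, so (20) implies (19) at $v$. By induction, both hold throughout $|x|\le c\sigma$, and in this range
$$P(v)=\frac{g_0}{\sigma^2}\exp\left(-\frac{x^2}2+O\Bigl(\frac{1+|x|^3}\sigma\Bigr)\right).\tag{21}$$

In particular,
$$\bigl|P(v)-g_0\sigma^{-2}e^{-x^2/2}\bigr|\lesssim g_0\sigma^{-3}(1+|x|^3)e^{-x^2/4}.\tag{22}$$
By Chebyshev's inequality, the probability outside this range is $O(\sigma^{-2})$. Summing (22) therefore gives $g_0=\sigma(2\pi)^{-1/2}(1+O(1/\sigma))$. Now (21) proves (i), and (22) proves (iii).

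### 6.2 One-tailed tests

Let $0\le x\le c\sigma/4$. Add (i) over the integers $v+\sigma y$ with $y\ge0$ and $x+y\le c\sigma$. The error in the exponent is $O((1+x^3)/\sigma)+O(y^3/\sigma)$, and for small $c$ the second part is at most $y^2/4$ in absolute value. The sum is therefore
$$e^{O((1+x^3)/\sigma)}\,\frac{\varphi(x)}\sigma\sum_ye^{-xy-y^2/2}\left(1+O\Bigl(\frac{y^3e^{y^2/4}}\sigma\Bigr)\right).$$
Comparing with an integral, this equals
$$e^{O((1+x^3)/\sigma)}\bigl(1-\Phi(x)+O(\varphi(x)/\sigma)\bigr).$$
Since $\varphi(x)\lesssim(1+x)(1-\Phi(x))$, it has the form required in (ii).

By (20) and the definition of $\hat g$, the omitted probability $\mathbb P(X>\mu+c\sigma^2)$ is $O(e^{-c^2\sigma^2/5})$. This is negligible, because the first term of the sum is already at least a constant times $\sigma^{-1}e^{-c^2\sigma^2/16}$. The lower tail is treated in the same way. Replacing $c$ by $c/4$ proves (ii).

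### 6.3 Drawing with replacement

For fixed sample sizes, sampling with replacement from a countable distribution is a total variation limit of sampling without replacement from finite urns. Since $0\le X\le\min_ka_k$, the probabilities, mean and variance all converge. The constants above do not depend on the urns, so (i)–(iii) pass to the limit after halving $c$ and doubling $C$. This completes the proof of the Theorem. ∎

## Summary

I have described the intersection of independent samples from any number of urns, with any number of balls in each category. Once $\sigma$ exceeds an absolute constant, the mean and variance determine:

1. Every point probability within $c\sigma$ standard deviations of the mean, up to a factor $\exp(O((1+|x|^3)/\sigma))$.
2. Enrichment and depletion $P$-values in that range, with the same accuracy.
3. The whole distribution, to within $O(1/\sigma)$ in total variation.

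Both moments can be computed in polynomial time, although computing the exact probabilities is #P-hard. I have not calculated numerical values for the constants, and the Theorem makes no claim for small $\sigma$ or about relative errors beyond the stated range.
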